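# Estimating the Unseen Requires Majority: A Tight Tradeoff Between Samples and Circuit Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that $O(n/\log n)$ samples suffice to estimate the histogram and entropy of a distribution on $n$ elements, and also its support size when every nonzero probability is at least $1/n$. We determine the computational price of this saving, at any small fixed accuracy $\epsilon$. For $\log\log n\le \ell\le \frac1{20}\log n$, saving a factor $\Theta(\ell)$ in samples is equivalent, under nonuniform constant-depth reductions, to computing the majority of $e^{\Theta(\ell)}$ bits.

This gives a tight, unconditional tradeoff. For unbounded fan-in circuits of depth $d$ and size $s$, with $d$ above a constant and $s$ above a polynomial in $n$, learning the histogram in relative earthmover distance takes
$$\Theta\left(\frac{n}{\epsilon^2\min\{\log n,\ d\log\log s\}}\right)$$
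samples. For all three problems, polynomial-size circuits of constant depth need $\Theta(n/\log\log n)$ samples, and every $O(n/\log n)$-sample estimator is $\mathsf{TC}^0$-hard.

The same rate of exchange between depth and samples holds, in both directions, for every symmetric property that is Lipschitz in $\ell_1$, provided at least $n^{\Omega(1)}$ samples are used and an arbitrarily small constant loss of accuracy is allowed.

> *"I don't know," said Alice. "I lost count."*
>
> –Lewis Carroll, from *Through the Looking-Glass*.

## 1 Introduction

How much computation does it take to learn about the elements that a sample has missed? Can a very simple algorithm extract everything that the sample has to say?

Valiant and Valiant [14] gave a single estimator that recovers the histogram of a distribution on $n$ elements from $O(n/\log n)$ samples, and with it every sufficiently continuous symmetric property. The number of samples is optimal [15], and the running time is linear. Their estimator solves a linear program, and they close by asking whether so powerful a tool is needed. For entropy, they later showed that a linear function of the frequency counts will do [16]. But its coefficients are huge and nearly cancel, so it needs those counts to very high precision.

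We show that no estimator can avoid precise counting. Any procedure that saves a factor $\ell$ in samples can be used, as a black box, to compute the majority of exponentially many bits in $\ell$. Conversely, one layer of majority gates of such a size suffices to obtain the saving. This determines, up to constant factors, the sample complexity of these problems for circuits of a given size and depth. With polynomial size and constant depth, the saving drops from $\log n$ to $\log\log n$. Each further constant number of layers buys back another $\log\log n$, until the information-theoretic limit is reached.

The argument is canonical in the sense of [14], in that it does not depend on the property being estimated. For any $\ell_1$-Lipschitz symmetric property, a shallow estimator that uses $n^{\Omega(1)}$ samples can be traded for a deeper one that uses fewer, and vice versa, with almost no loss of accuracy.

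### 1.1 Historical Background

Without computational restrictions these problems are well understood. Nearly linear lower bounds were proved by Raskhodnikova et al. [10] and P. Valiant [19], and the order $n/\log n$ was established in [14, 15]. The dependence on the accuracy was settled for entropy in [16, 8, 21] and for support size in [22]. For the histogram the answer is $\Theta(n/(\epsilon^2\log n))$ [16, 18]; see Han, Jiao and Weissman [7] for the sorted $\ell_1$ distance. The computational restriction studied most for entropy estimation is limited memory [1, 23]. For constant-depth circuits, we know of no earlier lower bound beyond the information-theoretic one, and of no earlier estimator using $o(n)$ samples.

Circuit lower bounds are known for other inference problems. Examples are the work of Moitra, Mossel and Sandon on broadcasting in trees [9], and that of Gamarnik, Mossel and Zadik on sharp thresholds [6]. Closest in form to our result is the theorem of Shaltiel and Viola that proofs of hardness amplification require majority [12]. Our passage from biased coins to majority is taken from their paper.

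We borrow several other tools. Priors with matching moments, and their construction by duality, follow Wu and Yang [21, 22]. Lemma 11 is a quantitative relative of the low-frequency blindness theorem of [19]. Our estimator uses a version of the Chebyshev bumps of [14], the truncated distance of [17], and the sample-then-count idea of Alon, Matias and Szegedy [4]. The main new step is a simulation in which each sample depends on a single coin, although the samples together look like independent draws from a hard distribution.

### 1.2 Definitions and Examples

Logarithms are natural, and $\mathrm{poi}(\lambda,j)=e^{-\lambda}\lambda^j/j!$. The letters $c,C$ denote positive absolute constants that may change from line to line. The parameter $\ell$ is an integer, and $n$ is sufficiently large in terms of any parameters described as fixed.

**Definition 1.** Let $\mathcal D_n$ be the set of distributions on $[n]$. The *histogram* of $p$ is the measure with a unit atom at each nonzero $p(i)$. A *generalized histogram* is a finite measure $h$ on $(0,1]$ with $\int x\,dh=1$; its total measure is its *number of elements*. Put $G_h(y)=\int_{x\le y}x\,dh(x)$ and
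$$R_\tau(h,h')=\int_\tau^1|G_h(y)-G_{h'}(y)|\,\frac{dy}{y}.$$
Then $R=R_0$ is the *relative earthmover distance* of [14], in which moving a unit of mass from $x$ to $y$ costs $|\log(x/y)|$. We identify distributions with their histograms in this notation.

**Definition 2.** An *estimator* is a function of $k$ independent samples, written in binary, that succeeds with probability at least $2/3$ for every permitted $p\in\mathcal D_n$. The numbers it outputs are multiples of $n^{-4}$ in $[0,n]$, given by their numerators in binary. At accuracy $\epsilon$:

- a *histogram estimator* must list the $n$ probabilities of a distribution $q$ with $R(p,q)\le\epsilon$;
- an *entropy estimator* must have additive error at most $\epsilon$;
- a *support size estimator* must have error at most $\epsilon n$, and only distributions whose nonzero probabilities are at least $1/n$ are permitted.

**Definition 3.** A *circuit* has NOT gates and unbounded fan-in AND and OR gates, and may be nonuniform. The *majority* of $x\in\{0,1\}^t$ is 1 when $|x|>t/2$. A *projection* is a map in which every output bit is a constant, an input bit, or a negated input bit. *Coins of bias $\delta$* are independent bits of mean $(1+\delta)/2$.

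**Example 4.** Consider the map sending a bit $x$ to the sample $(a,b,z,b,z)$ if $x=1$ and to $(a,z,z,z,z)$ if $x=0$. It is a projection, however the labels are encoded. The bit decides whether the species $b$ is seen twice or is absorbed into $z$. Our reduction consists of many such switches sharing one absorbing species.

**Fact 5.** Let $h,h'$ be generalized histograms.

(a) If $f$ is 1-Lipschitz in $\log x$ and constant on $(0,\tau]$, then $|\int xf(x)\,d(h-h')|\le R_\tau(h,h')$. Thus entropy is 1-Lipschitz for $R$, and the number of elements is $n$-Lipschitz among histograms supported on $[1/n,1]$.

(b) If both have at most $n$ elements, then $R\le R_{n^{-2}}+1/n$.

(c) The quantity $S_\tau(h,h')=\int_\tau^\infty|h((y,\infty))-h'((y,\infty))|\,dy$ is at most $2R_\tau(h,h')$. For distributions sorted in decreasing order it equals $\sum_i|\max(p(i),\tau)-\max(q(i),\tau)|$.

Part (a) is integration by parts, and (b) follows from $G_h(y)\le ny$. For (c), write $S_\tau=\int\phi\,d(h-h')$, where $\phi$ vanishes on $[0,\tau]$ and $|\phi'|\le1$. Then apply (a) to $\phi(x)/(2x)$.

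## 2 Results and Outline

Define
$$L(d,s)=\min\{\log n,\ d\log\log s\}.$$
This quantity takes the place of $\log n$ for circuits of depth $d$ and size $s$.

**Theorem 1.** *There are absolute constants $\epsilon_0,d_0,c,C$ such that the following holds for fixed $\epsilon\le\epsilon_0$, large $n$, and all $d\ge d_0$ and $s\ge n^{C/\epsilon}$. The least number $k$ of samples used by a histogram estimator of accuracy $\epsilon$, depth $d$ and size $s$ satisfies*
$$\frac{c\,n}{\epsilon^2L(d,s)}\le k\le\frac{C\,n}{\epsilon^2L(d,s)}.$$
*For entropy and support size, the least number lies between $cn/L(d,s)$ and $Cn/(\epsilon^2L(d,s))$. The lower bounds hold for all $d\ge1$ and $s\ge n$, even if $\mathrm{MOD}_m$ gates are allowed for one fixed prime $m$.*

Behind this tradeoff is an equivalence.

**Theorem 2.** *Fix $\epsilon\le\epsilon_0$, and let $\log\log n\le\ell\le\frac1{20}\log n$.*

*(i) All three problems can be solved to accuracy $\epsilon$ from $Cn/(\epsilon^2\ell)$ samples, by circuits of constant depth and size $n^{C/\epsilon}$ that also contain one layer of majority gates of fan-in at most $e^{13\ell}$.*

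*(ii) Let $E$ be an estimator of accuracy $\epsilon$, either for the histogram from at most $cn/(\epsilon^2\ell)$ samples, or for entropy or support size from at most $cn/\ell$ samples. For every $t\le e^\ell$, the majority of $t$ bits is computed by a circuit of constant depth and size $n^C$ that also contains one layer of $E$-gates.*

**Corollary 6.** *For each of the three problems, at any fixed accuracy $\epsilon\le\epsilon_0$:*

- *The sample complexity for constant-depth, polynomial-size circuits is $\Theta(n/\log\log n)$.*
- *Using $O(n/\log n)$ samples requires depth $\Omega(\log n/\log\log n)$ at polynomial size, and size $\exp(n^{\Omega(1)})$ at constant depth.*
- *Some $O(n/\log n)$-sample estimator lies in $\mathsf{TC}^0$, and every such estimator is $\mathsf{TC}^0$-hard under constant-depth reductions.*

The tradeoff also holds one property at a time, including properties that are not sums over the domain.

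**Theorem 3.** *Fix $\gamma\in(0,1)$. There is a constant $C_\gamma$ such that the following holds for large $n$. Let $\pi:\mathcal D_n\to[0,1]$ be invariant under relabeling, with $|\pi(p)-\pi(q)|\le\|p-q\|_1$. Suppose that a circuit of depth $d$ and size $s\ge n$ estimates $\pi$ to within $\epsilon$ from $k\ge n^\gamma$ samples. Then for all $d'\ge d_0$ and $s'\ge n^{C_\gamma}$, some circuit of depth $d'$ and size $s'$ estimates $\pi$ to within $\epsilon+\gamma$ from at most*
$$C_\gamma\,k\,\frac{L(d,s)}{L(d',s')}$$
*samples.*

Every estimator is computed by some circuit with $L=\log n$. So, in the setting of Theorem 3, any estimator can be flattened to constant depth and polynomial size at a cost of a factor $O(\log n/\log\log n)$ in samples. Conversely, any such flat estimator can be beaten by a factor of that order.

### 2.1 Poisson Populations

It helps to describe a distribution by unnormalized positive *weights*. In a *Poisson sample*, an element of weight $\lambda$ appears $\mathrm{Poi}(\lambda)$ times, independently of the others. Listed in random order, this is a Poisson number of independent draws from the normalized distribution.

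We also choose the population itself by a Poisson process. The marking theorem then makes the frequency counts exactly independent.

**Fact 7.** If the weights form a Poisson process of intensity $h$, then the numbers of elements seen exactly $j$ times, for $j=1,2,\dots$, are independent Poisson variables with means $\int\mathrm{poi}(\lambda,j)\,dh(\lambda)$.

### 2.2 Outline

With about $n/\ell$ samples, two very different histograms can have expected frequency counts that differ by only an $e^{-\Omega(\ell)}$ fraction of the sample size. For $\ell\ll\log n$ such a difference can be statistically obvious. Section 3 shows that detecting it is nevertheless as hard as detecting a bias of $e^{-\ell}$ in a sequence of coins, and hence as hard as majority.

Section 4 gives the matching estimator, whose only expensive step is to average $e^{O(\ell)}$ numbers. Complete proofs are in Appendices A–D. Appendix E states the classical facts that we use.

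## 3 The Reduction

**Definition 8.** An *$\ell$-matched pair* consists of a finite, possibly empty, list of *fixed weights*, together with two finite measures $h_0,h_1$ on $(0,\ell]$ such that
$$\int\lambda^i\,dh_0=\int\lambda^i\,dh_1\qquad(1\le i\le20\ell+1).$$
Its *total weight* $K$ is $\int\lambda\,dh_0$ plus the sum of the fixed weights. For $b\in\{0,1\}$, adjoining the fixed weights to $h_b$ and dividing all weights by $K$ gives a generalized histogram $\bar h_b$.

For a fixed $\alpha>0$, the pair is *admissible for $k$ samples* if $\log\log n\le\ell\le\lceil\log n\rceil$, $\ n^\alpha\le k\le K/2$, $\ K\le n$, and each $\bar h_b$ has at most $(1-\alpha)n$ elements.

Given an admissible pair, put
$$\delta=e^{-\ell},\qquad \Delta_j=\int\mathrm{poi}(\lambda,j)\,d(h_1-h_0),\qquad w_j=\frac{|\Delta_j|}{\delta},\qquad W=\frac K{\log^2n}.$$
To produce the discrepancy $\Delta_j$ from coins of bias $\delta$, we need about $2w_j$ switches, half of which will be on. The population must therefore supply about $w_j$ elements that are seen $j$ times.

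To ensure this we add a *mask* $\nu$, which places measure $3jw_j$ at each integer weight $j\ge1$. Since $\mathrm{poi}(j,j)\ge1/(3j)$,
$$m_j:=\int\mathrm{poi}(\lambda,j)\,d(h_0+\nu)\ge w_j.$$

Now define a random distribution $P_b$. Its population consists of the fixed weights, a Poisson process of intensity $h_b+\nu$, and a *sink* whose weight is uniform on $[W,2W]$. We normalize the weights and assign distinct uniformly random labels from $[n]$. If there are more than $n$ elements, let $P_b$ be uniform on $[n]$.

> **Algorithm: The Simulator**
>
> 1. For each fixed weight $\lambda$, create a block of $\mathrm{Poi}(\lambda)$ positions. Create a sink block of $V\sim\mathrm{Poi}(U)$ positions, where $U$ is uniform on $[W,2W]$.
> 2. For each $j\ge1$, create $\mathrm{Poi}(m_j-w_j)$ ordinary blocks and $\mathrm{Poi}(2w_j)$ *switches*, each a block of $j$ positions.
> 3. Give the blocks distinct uniformly random labels, and order all positions uniformly at random.
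> 4. Give each switch its own input coin. A switch of size $j$ is *on* if its coin is 1 and $\Delta_j>0$, or if its coin is 0 and $\Delta_j<0$. A switch that is off takes the label of the sink.
> 5. Output the labels of the first $k$ positions. If labels or positions run out, output a fixed sequence.

Once the choices in Steps 1–3 are fixed, the simulator is a projection of at most $k$ coins.

**Proposition 9.** *For an admissible pair and $b\in\{0,1\}$, the following hold, uniformly for fixed $\alpha$.*

*(a) On coins of bias $b\delta$, the output of the simulator is within statistical distance $o(1)$ of the result of drawing $P_b$ and then drawing $k$ samples from it.*

*(b) With probability $1-o(1)$, the population has at most $n$ elements, its total weight is $(1+o(1))K$, and $R(P_b,\bar h_b)=o(1)$.*

### 3.1 All Good Estimators Can Count

Call a Boolean function of $k$ samples a *separating test* if, for each $b$, it outputs $b$ with probability at least $0.66$ over the choice of $P_b$ and of the samples. For a sufficiently large absolute constant $C_*$, let
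$$\ell^*(d,s)=\min\{\lceil\log n\rceil,\ \lceil C_*d\log\log s\rceil\}=\Theta(L(d,s)).$$

**Proposition 10.** *Consider an admissible $\ell$-matched pair. Suppose that a function $E$, followed by a circuit of depth $C$ and size $n^C$, is a separating test.*

*(a) For every $t\le e^\ell$, the majority of $t$ bits has a constant-depth circuit of size $n^{O(1)}$ with one layer of $E$-gates.*

*(b) If $\ell=\ell^*(d,s)$ with $s\ge n$, then $E$ has no circuit of depth $d$ and size $s$, even with $\mathrm{MOD}_m$ gates for a fixed prime $m$.*

It remains to find matched pairs. The next lemma says that a small addition can conceal *any* difference among weights well below $1/\ell$.

**Lemma 11.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $h_0,h_1$ be finite measures on $(0,a]$, where $a\le c_1/\ell$, with $\int\lambda\,dh_0=\int\lambda\,dh_1=w$. Then there are finite measures $g_0,g_1$ on $[c_1/\ell,\ell]$ such that $h_0+g_0$ and $h_1+g_1$ are $\ell$-matched, and*
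$$\int\lambda(1+\ell\lambda)\,d(g_0+g_1)\le Ca\ell w.$$

**Lemma 12.** *Fix $\epsilon\le\epsilon_0$, and let $\log\log n\le\ell\le\lceil\log n\rceil$. Any estimator $E$ with the accuracy and sample size of Theorem 2(ii), followed by a circuit of depth $C$ and size $n^C$, is a separating test for some admissible $\ell$-matched pair.*

## 4 The Circuit

We estimate the cumulative function $G_p$. A small number of samples serve as *probes*, and we count how often each probe occurs in a larger *reference sample*. A large count locates the probability of the probe directly. A small count is converted into a signed contribution whose expectation is nearly correct.

**Definition 13.** Let $M=30\ell$ and $\lambda(\theta)=M\sin^2(\theta/2)$. Let $Z$ have the Jackson density $J_r$ of Fact 18, with $r=\lceil\ell/2\rceil$. For $y>0$, the function $\theta\mapsto\Pr[\lambda(\theta+Z)\le ky]$ is an even trigonometric polynomial of degree at most $\ell$. It therefore equals $Q_y(\lambda(\theta))$ for a polynomial $Q_y$ of degree at most $\ell$. Put $\chi(\lambda)=\sum_{j<\ell}\mathrm{poi}(\lambda,j)$, and define the coefficients $a_y(j)$ by
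$$\chi(\lambda)Q_y(\lambda)=\sum_{j\ge0}a_y(j)\,\mathrm{poi}(\lambda,j).$$
They vanish for $j\ge2\ell$.

> **Algorithm: The Estimator**
>
> 1. Take $k$ reference samples and $B=\lceil e^{8\ell}\rceil$ further samples $X_1,\dots,X_B$.
> 2. Let $Y_i$ be the number of reference samples equal to $X_i$. Compute an integer $\hat Y_i$ within a factor $1+\log^{-3}n$ of $Y_i$.
> 3. For each $y$ in the grid $\{\tau e^{j/\log n}:j\ge0\}\cap[\tau,1]$, approximate
> $$\hat G(y)=\frac1B\sum_{i=1}^B\Big(a_y(\hat Y_i)+\mathbf 1[\ell\le\hat Y_i\le ky]\Big).$$
> 4. From a hard-wired list of distributions, select the first $q$ for which $G_q$ is close to $\hat G$.

**Proposition 14.** *Fix $\alpha,\gamma\in(0,1)$. Let $\mathcal C\subseteq\mathcal D_n$, $\ n^{-2}\le\tau\le1$, $\ n^\alpha\le k\le n$ and $\log\log n\le\ell\le\frac1{10}\log k$, and suppose that*
$$k\ell\ge C\gamma^{-2}\min\{n,1/\tau\}.$$
*For a suitable list of members of $\mathcal C$, and every $p\in\mathcal C$, the estimator uses at most $2k$ samples and with probability at least $2/3$ selects $q$ with $R_\tau(p,q)\le\gamma$. It has a circuit of absolute constant depth and size $n^{C/\gamma}$, with one layer of majority gates of fan-in at most $e^{13\ell}$.*

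## 5 A Final Remark

The lower bounds in Theorem 1 allow gates that count modulo a prime, and one might hope to allow gates that count modulo 6. Theorem 2 says exactly what this would take. Constant-depth, polynomial-size circuits with such gates can estimate entropy from $O(n/\log n)$ samples if and only if they can compute majority, and whether they can is a long-standing open problem.

A more approachable question is whether Theorem 3 extends from $\ell_1$-Lipschitz properties to all properties that are Lipschitz in relative earthmover distance.

## A From Coins to Samples

*Proof of Proposition 9.* We first show that the mask and the switches are negligible. The signed measure $\sigma=\lambda\cdot(h_1-h_0)$ has total variation at most $2K$ and annihilates polynomials of degree at most $20\ell$. Also $j\Delta_j=\int\mathrm{poi}(\lambda,j-1)\,d\sigma$. Expanding $e^{-\lambda}$ and collecting the terms of degree $u$ gives
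$$\sum_jj^2|\Delta_j|\le2K\sum_{u>20\ell}\frac{(u+1)(2\ell)^u}{u!}\le2K\sum_{u>20\ell}\left(\frac e5\right)^u\le3Ke^{-12\ell}.$$
Since $e^\ell\ge\log n$,
$$\sum_jj^2w_j\le K/\log^3n.\tag{1}$$

Thus the expected number of elements in the population, and the expected number of blocks in the simulator, are at most $(1-\alpha+o(1))n$. Each number is a constant plus a Poisson variable, so each is at most $n$ with probability $1-o(1)$.

**Part (b).** Let $A(y)$ be the total weight of the population elements of weight at most $y$, and let $\bar A(y)=KG_{\bar h_b}(y/K)$. The contribution of $h_b$ to $A(y)$ has variance at most $\int\lambda^2dh_b\le\ell K$. Adding the mask and the sink, we get for every $y\le\infty$
$$\mathbb E|A(y)-\bar A(y)|\le\sqrt{\ell K}+3K/\log^3n+2W=O(K/\log^2n).$$
Let $T=A(\infty)$. By Markov's inequality, with probability $1-o(1)$,
$$|T/K-1|\le\log^{-3/2}n\qquad\text{and}\qquad\int_{K/(2n^2)}^{2K}|A-\bar A|\,\frac{dy}y=o(K).$$
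We have $G_{P_b}(x)=A(Tx)/T$. Compare it successively with $\bar A(Tx)/T$, $\bar A(Tx)/K$ and $\bar A(Kx)/K$ to obtain
$$R_{n^{-2}}(P_b,\bar h_b)\le o(1)+2|K/T-1|\log n+|\log(T/K)|=o(1).$$
Fact 5(b) completes this part.

**Part (a).** Take a Poisson sample from the population, in random order. By (b) and $K\ge2k$, it has at least $k$ entries with probability $1-o(1)$. So it suffices to compare this whole sequence with the whole simulated sequence.

Unless labels run out, each sequence is uniform among the sequences with its multiset of multiplicities. We therefore need only compare multiplicities.

The fixed weights behave identically in both experiments. A switch of size $j$ is on with probability $(1+b\delta\,\mathrm{sign}\,\Delta_j)/2$. By Poisson thinning, the numbers of size-$j$ blocks from Step 2 that keep their labels are independent Poisson variables, with means
$$m_j-w_j+w_j(1+b\delta\,\mathrm{sign}\,\Delta_j)=m_j+b\Delta_j.$$
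By Fact 7, this is exactly their law in the Poisson sample.

The only discrepancy is at the sink. It appears $V$ times in the Poisson sample and $V+V'$ times in the simulation, where $V'$ counts the positions in switches that are off. In both experiments $V$ is independent of all the other counts. Since $\frac{d}{du}\mathrm{poi}(u,v)=\mathrm{poi}(u,v-1)-\mathrm{poi}(u,v)$,
$$\Pr[V=v]-\Pr[V=v-1]=\frac{\mathrm{poi}(W,v)-\mathrm{poi}(2W,v)}W.$$
So $V$ and $V+1$ are at statistical distance at most $1/W$. By (1), the two laws of multiplicities are at distance at most $\mathbb EV'/W\le2/\log n$. ∎

*Proof of Proposition 10.* Composing the test with the simulator gives a randomized procedure that outputs $b$ with probability at least $0.65$ on $k$ coins of bias $b\delta$.

**Part (a).** We follow [12]. Appending a 1 to the input if necessary, assume that $t$ is even and $\delta t\le2$. Given $x\in\{0,1\}^t$ and $u\in\{1,\dots,t/2\}$, generate each coin independently as follows. With probability $\delta t/(2u)$ copy a uniformly random bit of $x$, and otherwise use a fair bit. The coins have bias 0 if $|x|=t/2$, and bias exactly $\delta$ if $|x|=t/2+u$.

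Run the procedure $Ct$ times independently, and take an approximate majority of the answers using Fact 15. On inputs of these two weights the error probability is below $2^{-t}$, so some fixing of the randomness is correct on all of them. This gives a circuit $T_u$ in which every copy of $E$ reads a projection of $x$.

The circuit $T=\bigvee_uT_u$ outputs 0 at weight $t/2$ and 1 at every larger weight. Let $x^{(i)}$ be $x$ with its first $i$ bits set to 1. The weights of $x^{(0)},\dots,x^{(t)}$ run through all the integers from $|x|$ to $t$. Hence $\bigwedge_iT(x^{(i)})$ is the majority of $x$. We have used $O(t^3)$ copies of $E$, all in one layer.

**Part (b).** If $\ell=\lceil\log n\rceil$, the two coin sequences are at statistical distance $O(\delta\sqrt k)=o(1)$, so no separating test exists.

Otherwise $\ell\ge C_*d\log\log s$. If $E$ had the stated circuit, (a) would give a circuit of depth $d+O(1)$ and size $s^{O(1)}$ for the majority of $\lfloor e^\ell\rfloor$ bits. Fact 17 then gives $\ell\le Cd\log\log s$ for large $n$. This is a contradiction once $C_*>C$. ∎

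## B Matched Pairs

*Proof of Lemma 11.* For a polynomial $P$ of degree at most $20\ell$, put
$$A=\max_{0\le\lambda\le\ell}\frac{|P(\lambda)|}{1+\ell\lambda},\qquad T(\theta)=P(\ell\sin^2(\theta/2)).$$
The function $e^{20i\ell\theta}T(\theta)/(1-i\ell\theta)^2$ is analytic and bounded in the upper half-plane. Its modulus is at most $A$ on the real line, and hence throughout the half-plane. As $T$ is even, $|T(\theta)|\le4e^{20}A$ for all complex $|\theta|\le1/\ell$.

Every complex $\zeta$ with $|\zeta|\le1/(16\ell)$ equals $\ell\sin^2(\theta/2)$ for such a $\theta$. Cauchy's estimate now gives
$$|P'|\le C_1\ell A\quad\text{on }[0,1/(32\ell)],$$
with $C_1$ absolute.

Let $c_1=\min\{1/32,1/(2C_1)\}$, and define $A'$ like $A$ but with the maximum taken over $[c_1/\ell,\ell]$. On $[0,c_1/\ell]$ we have $|P|\le|P(c_1/\ell)|+A/2\le2A'+A/2$. It follows that $A\le4A'$.

The measures $\lambda h_0$ and $\lambda h_1$ both have mass $w$, so
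$$\left|\int\lambda P(\lambda)\,d(h_0-h_1)\right|\le wa\max_{[0,a]}|P'|\le4C_1a\ell w\,A'.$$
By the Hahn–Banach and Riesz theorems, this functional equals $\int P\,d\omega$ for a signed measure $\omega$ on $[c_1/\ell,\ell]$ with $\int(1+\ell\lambda)\,d|\omega|\le4C_1a\ell w$. Take $g_1=\omega_+/\lambda$ and $g_0=\omega_-/\lambda$. ∎

*Proof of Lemma 12.* An estimator may ignore extra samples, so we are free to increase $k$. Neither construction uses fixed weights, and both are admissible with $\alpha=1/4$.

**Entropy and support size.** Take $\epsilon_0\le0.1$ and $k=\lfloor cn/\ell\rfloor$. Let $h_0$ have $n/2$ elements of weight $6k/n$, and let $h_1$ have $n/8$ elements of weight $a=24k/n$. Both have total weight $3k$. Put $\eta=a\ell\le24c$ and apply Lemma 11. The resulting pair has $3k\le K\le3k(1+C\eta)$.

An added weight $\lambda$ is at logarithmic distance at most $\log(4\lambda/a)\le\log(4/\eta)+\ell\lambda$ from the original weight. Hence each $\bar h_b$ is within $C\eta\log(4/\eta)$, in the distance $R$, of the corresponding uniform histogram. For small $c$ this is at most $0.01$, and all probabilities in $\bar h_b$ are at least $1.5/n$. By Fact 5(a), $\bar h_b$ has at most $0.51n$ elements, so the pair is admissible.

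The mask and the sink have weights at least 1. By Proposition 9(b), with probability $1-o(1)$ the distribution $P_b$ has no nonzero probability below $1/n$ and is within $0.02$ of its uniform histogram. Comparing the estimated entropy with $\log(n/4)$, or the estimated support size with $0.3n$, is therefore a separating test.

**The histogram.** Let $r=\lceil D\epsilon\ell\rceil$, where $D$ is a large absolute constant, and take $\epsilon_0\le1/(2D)$, so that $r\le\ell$. Let $h_1$ and $h_0$ be the images, under $\lambda=\ell\sin^2(\theta/2)$, of the measures
$$\frac n2\,J_r(\theta)\,\big(1\pm\cos(30\ell\theta)\big)\,d\theta\qquad\text{on }[-\pi,\pi].$$
For $0\le i\le20\ell+1$, the trigonometric polynomial $\lambda^iJ_r$ has degree less than $30\ell$. So the pair is $\ell$-matched, and each side has $n/2$ elements. By Fact 18,
$$K=\Theta(n\ell/r^2)=\Theta\big(n/(D^2\epsilon^2\ell)\big).$$
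The pair is thus admissible for $k=\lfloor K/2\rfloor$.

Choose a zero $\theta_1\in[1/r,2/r]$ of $\cos(30\ell\theta)$. Define $f(\lambda/K)=\cos(30\ell\theta)$ for $0\le\theta\le\theta_1$, and let $f=0$ at larger arguments. Since $d\theta/d\log\lambda=\tan(\theta/2)$, the function $f$ is Lipschitz in $\log x$ with constant at most $60\ell/r\le60/(D\epsilon)$. Moreover,
$$\int xf(x)\,d(\bar h_1-\bar h_0)=\frac nK\int_{|\theta|\le\theta_1}\lambda\,J_r(\theta)\cos^2(30\ell\theta)\,d\theta\ge c_2,$$
where $c_2>0$ does not depend on $D$. Indeed, by Fact 18 the interval $[1/(2r),1/r]$ alone contributes $\Omega(\ell/r^2)$ to the last integral.

With probability $2/3-o(1)$, the output $q$ of the estimator satisfies $R(q,\bar h_b)\le\epsilon+o(1)$. In that case $\sum_iq(i)f(q(i))$ is within $60/D+o(1)<c_2/4$ of $\int xf\,d\bar h_b$, for $D$ large enough.

This sum can be evaluated to within $o(1)$ in constant depth and polynomial size. Look up each $q(i)(1+f(q(i)))$ to precision $n^{-4}$, write it in unary, and apply Fact 15. Comparing the result with a hard-wired threshold gives a separating test. ∎

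## C Analysis of the Circuit

*Proof of Proposition 14.* For a function $G$ on the grid, let $\|G\|=\frac1{\log n}\sum_y|G(y)|$. Then $\|1\|\le3\log n$. Since cumulative functions are monotone, $\|G_p-G_q\|=R_\tau(p,q)+o(1)$. For $u,v>0$,
$$\big\|\mathbf 1[u\le\cdot\,]-\mathbf 1[v\le\cdot\,]\big\|\le\left|\log\frac{\max(u,\tau)}{\max(v,\tau)}\right|+\frac1{\log n}.\tag{2}$$

**The coefficients.** The cosine coefficients of $Q_y(\lambda(\theta))$ are at most 2 in absolute value. Also $\cos(j\theta)=T_j(1-2\lambda/M)$, where $T_j$ is the Chebyshev polynomial, and the coefficients of this polynomial in $\lambda/M$ have absolute sum $T_j(3)\le6^j$. Hence
$$Q_y(\lambda)=\sum_{i\le\ell}b_i(\lambda/M)^i,\qquad\sum_i|b_i|\le3\cdot6^\ell.$$
For $j<\ell$, the function $(\lambda/M)^i\mathrm{poi}(\lambda,j)$ is $\mathrm{poi}(\lambda,i+j)$ times a factor at most $(2\ell/M)^i\le1$. So $|a_y(j)|\le3\cdot6^\ell$. Put $A=4\cdot6^\ell\le4k^{0.18}$.

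**Splitting the error.** Write $x_i=p(X_i)$ and
$$U_i(y)=a_y(Y_i)-\mathbf 1[Y_i<\ell]\,\mathbf 1[x_i\le y].$$
Then $|U_i|\le A$, and $U_i=0$ when $Y_i\ge2\ell$. The integers $\hat Y_i$ and $Y_i$ are equal whenever either is at most $2\ell$. Therefore $\hat G(y)-G_p(y)$ is the average over $i$ of
$$U_i(y)+\mathbf 1[Y_i\ge\ell]\big(\mathbf 1[\hat Y_i/k\le y]-\mathbf 1[x_i\le y]\big)+\big(\mathbf 1[x_i\le y]-G_p(y)\big).$$

The average of the third terms has expected norm at most $3B^{-1/2}\log n=o(1)$.

For the second term, condition on $x_i$ and put $\lambda=kx_i$. We have $|\log(Y_i/\lambda)|\le|Y_i-\lambda|/\sqrt{Y_i\lambda}$ and $\mathbb E|Y_i-\lambda|\le\sqrt\lambda$. By (2), the expected norm of this term is at most $\ell^{-1/2}+o(1)=o(1)$.

**Fluctuations of the first term.** Given the reference sample, the $U_i(y)$ are independent. Their average is thus within $AB^{-1/2}$ of its conditional mean, in expectation.

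That mean is a sum over the domain, weighted by $p$. Elements of probability above $k^{-3/4}$ contribute at most $Ae^{-k^{1/4}/8}$ in expected absolute value, by a Chernoff bound. The rest of the sum changes by at most $4Ak^{-3/4}$ when one reference sample changes. By the Efron–Stein inequality, its standard deviation is $O(Ak^{-1/4})$.

Summing over the grid, the fluctuations have expected norm $O\big(A(B^{-1/2}+k^{-1/4})\log n\big)=o(1)$.

**Mean of the first term.** Condition on $x_i=x$, and put $\lambda=kx$. Replacing the binomial law of $Y_i$ by $\mathrm{Poi}(\lambda)$ changes $\mathbb EU_i(y)$ by $O(Ak^{-1/2})$. For $x\le k^{-3/4}$ this follows from the bound $kx^2$ on their statistical distance, and for larger $x$ from the Chernoff bound. Up to $o(1)$ in norm, the mean is therefore
$$\chi(\lambda)\big(Q_y(\lambda)-\mathbf 1[x\le y]\big).\tag{3}$$

If $\lambda>M$, then (3) is at most $e^{-\lambda}(e\lambda/\ell)^\ell A(\lambda/M)^\ell\le4e^{-20\ell}$ in absolute value, so its norm is $o(1)$.

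Otherwise $\lambda=\lambda(\theta)$ for some $\theta\in(0,\pi]$. Put $\lambda'=\lambda(\theta+Z)$, $\ \lambda_*=\max(\lambda,k\tau)$ and $\lambda_*'=\max(\lambda',k\tau)$. By (2), the norm of (3) is at most $\mathbb E|\log(\lambda_*'/\lambda_*)|+o(1)$. We split this expectation into two cases.

*Case 1: $\lambda_*'\ge\lambda_*/4$.* Here
$$|\log(\lambda'_*/\lambda_*)|\le\frac{4|\sqrt{\lambda'}-\sqrt\lambda|}{\sqrt{\lambda_*}}\le\frac{2\sqrt M\,|Z|}{\sqrt{\lambda_*}}.$$
Since $\mathbb E|Z|\le C/\ell$, this case contributes at most $C/\sqrt{\ell\lambda_*}$.

*Case 2: $\lambda_*'<\lambda_*/4$.* Then $\lambda_*=\lambda$ and $\lambda'<\lambda/4$, so $\theta+Z\equiv u\pmod{2\pi}$ with $|u|<\theta/2$. On this set $|Z|\ge\theta/2$, so the density of $Z$ is at most $C/(\ell\theta^2)$. The logarithm is at most $2\log(2\theta/|u|)$ in absolute value. Integrating over $u$ gives $C/(\ell\theta)\le C/\sqrt{\ell\lambda_*}$.

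Averaging over $x$, and using $\sum_j\sqrt{p(j)}\le\sqrt n$, we conclude that
$$\mathbb E\|\hat G-G_p\|\le C\sum_j\frac{p(j)}{\sqrt{k\ell\max(p(j),\tau)}}+o(1)\le C\sqrt{\frac{\min\{n,1/\tau\}}{k\ell}}+o(1)\le\frac\gamma{20}.$$
So $\|\hat G-G_p\|\le\gamma/5$ with probability at least $3/4$.

**The list.** Each $G_q$ is a monotone function of $\log y$, from an interval of length at most $2\log n$ into $[0,1]$. Divide this rectangle into a $v\times v$ array of cells, with $v=\lceil20\gamma^{-1}\log n\rceil$. The graph of $G_q$ lies in one of at most $4^v$ monotone staircases of cells, each of area at most $\gamma/5$.

Keep one member of $\mathcal C$ for each staircase that contains such a graph. This gives $n^{O(1/\gamma)}$ distributions, one of which is within $\gamma/5$ of $p$ in $R_\tau$.

**The gates.** Step 2 uses equality tests and Fact 15.

For Step 3, let $N=\lceil\log^2n\rceil$. Look up each summand, round it to a multiple of $1/N$, add $A$, and write the result in unary. For each $y$ this gives $O(BAN)\le e^{12\ell}$ bits. Majority gates of fan-in at most $e^{13\ell}$, padded with constants, compare the rounded $\hat G(y)$ with $1/N,2/N,\dots,1$. Their outputs give $\hat G(y)$ in unary, clipped to $[0,1]$ and rounded. Clipping does not increase the distance to $G_p$, and rounding adds $o(1)$.

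For Step 4, the distance to each rounded $G_q$ is proportional to a Hamming distance, which we approximate using Fact 15. Select the first $q$ whose computed distance is at most $\gamma/2$. When $\|\hat G-G_p\|\le\gamma/5$, such a $q$ exists and satisfies $R_\tau(p,q)\le\gamma/2+\gamma/5+o(1)\le\gamma$. ∎

## D Proofs of the Theorems

*Proof of Theorem 2.* For (i), apply Proposition 14 with $\tau=n^{-2}$, $\gamma=\epsilon/2$ and $\mathcal C$ the class of permitted distributions. Hard-wire the answer for each member of the list, and use Fact 5(a,b). Rounding a distribution to multiples of $n^{-4}$ changes it by $o(1)$ in $R$.

Part (ii) follows from Lemma 12 and Proposition 10(a). ∎

*Proof of Theorem 1.* For the lower bounds, apply Lemma 12 and Proposition 10(b) with $\ell=\ell^*(d,s)$.

For the upper bounds, apply Theorem 2(i) with $\ell=\max\{\lceil\log\log n\rceil,\lfloor cL(d,s)\rfloor\}$, and replace the majority gates using Fact 16. The size is $n^{O(1/\epsilon)}\sqrt s\le s$. The depth is $O(1+\ell/\log\log s)$, which is at most $d$ when $c$ is small and $d_0$ is large. ∎

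*Proof of Theorem 3.* Put $\ell=\ell^*(d,s)$ and $\beta=\gamma/100$. For a sufficiently small constant $\eta=\eta(\gamma)$, let
$$\tau=\max\{\eta/(k\ell),\ \beta/n\}.$$
We claim that the existence of the given circuit forces
$$R_\tau(p,q)\le\beta\quad\Longrightarrow\quad|\pi(p)-\pi(q)|\le2\epsilon+\gamma.\tag{4}$$

Sort $p$ and $q$ in decreasing order. By Fact 5(c),
$$\sum_i|\max(p(i),\tau)-\max(q(i),\tau)|\le2\beta.\tag{5}$$
If $\tau=\beta/n$, this gives $\|p-q\|_1\le3\beta$, and (4) follows. So suppose that $\tau=\eta/(k\ell)$, in which case $k\ell\le\eta n/\beta$. Decrease the two vectors as follows.

1. Delete the last $\lceil\beta n\rceil$ coordinates of each.
2. Where both coordinates exceed $\tau$, replace both by their minimum, and call these coordinates *common*.
3. Cap all other coordinates at $\tau$, and call them *light*.
4. Scale down the light part of larger mass until the two vectors have equal mass.

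Step 1 removes mass at most $\beta+1/n$ from each vector. By (5), Steps 2 and 3 remove at most $2\beta$. So the final mass is at least $1-4\beta$.

Multiply all coordinates by $3k$. Use the common coordinates as fixed weights, and apply Lemma 11 to the light parts, with $a=3\eta/\ell$. The lemma adds total weight at most $C\eta k$. Since every added weight is at least $c_1/\ell$, it adds at most $C\eta k\ell\le C\eta^2n/\beta\le\beta n/2$ elements. Also $2k\le K\le4k\le n$. The pair is therefore admissible with $\alpha=\beta/2$.

Deleting elements, lowering probabilities, adding elements and rescaling each move a histogram in $S_0$ by exactly the change in its mass. For small $\eta$, we thus have $S_0(\bar h_0,p)\le9\beta$ and $S_0(\bar h_1,q)\le9\beta$. By Proposition 9(b) and Fact 5(c), with probability $1-o(1)$,
$$|\pi(P_0)-\pi(p)|\le10\beta\qquad\text{and}\qquad|\pi(P_1)-\pi(q)|\le10\beta.$$
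If (4) failed, comparing the output of the given circuit with $(\pi(p)+\pi(q))/2$ would be a separating test. This contradicts Proposition 10(b), and proves (4).

Now let $\ell'=\max\{\lceil\log\log n\rceil,\lfloor c\gamma L(d',s')\rfloor\}$ and $k'=\lceil C/(\beta^2\tau\ell')\rceil$. For large $n$ we have $n^{\gamma/2}\le k'\le n$ and $\ell'\le\frac1{10}\log k'$. By Proposition 14, from
$$2k'\le C_\gamma\,k\,L(d,s)/L(d',s')$$
samples we can select, with probability at least $2/3$, a member $q$ of a fixed list with $R_\tau(p,q)\le\beta/2$.

Output the midpoint of the range of $\pi$ on the $R_\tau$-ball of radius $\beta/2$ about $q$. This value is hard-wired for each $q$. By (4), the error is at most $\epsilon+\gamma/2+n^{-4}\le\epsilon+\gamma$. As in the proof of Theorem 1, Fact 16 gives a circuit of depth $d'$ and size $s'$. ∎

## E Properties of Circuits and Kernels

**Fact 15** (Ajtai [2]; see also [3]). *There are circuits of absolute constant depth and size $N^{O(1)}$ that, given $N$ bits, output an integer within a factor $1+\log^{-3}N$ of the number of ones.*

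We always pad the input with zeros so that $N\ge n$.

**Fact 16** (cf. [5]). *For $t\le n^2$ and $s\ge n$, the majority of $t$ bits has a circuit of size $n^{O(1)}\sqrt s$ and depth $O(1+\log t/\log\log s)$.*

*Proof.* Let $w=\lfloor\frac12\log_2s\rfloor$. If $w\ge t$, use a lookup table. Otherwise regard the bits as summands, and split the summands into groups of $w$. Counting each binary column of a group by lookup replaces the group with $\lceil\log_2(w+1)\rceil$ numbers having the same sum. After $O(1+\log t/\log w)$ such rounds, only $O(\log n)$ numbers of $O(\log n)$ bits remain. These can be added in constant depth and polynomial size [20, Chapter 1]. ∎

**Fact 17** (Razborov [11], Smolensky [13]). *For each prime $m$ there is a constant $C_m$ such that, if a circuit of depth $d$ and size $s\ge2$ with AND, OR, NOT and $\mathrm{MOD}_m$ gates computes the majority of $t$ bits, then $t\le(C_m\log s)^{2d}$.*

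**Fact 18** (the Jackson kernel). *Let $J_r$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(r\theta/2)/\sin(\theta/2))^4$. It is an even trigonometric polynomial of degree $2r-2$. It satisfies $J_r(\theta)\ge cr$ for $|\theta|\le1/r$, and*
$$J_r(\theta)\le C\min\{r,\ r^{-3}\theta^{-4}\}\le C/(r\theta^2).$$
*Consequently, if $Z$ has this density, then $\mathbb E|Z|\le C/r$ and $\mathbb EZ^2=\Theta(r^{-2})$.*

## References

[1] J. Acharya, S. Bhadane, P. Indyk, Z. Sun. Estimating entropy of distributions in constant space. NeurIPS, 2019.

[2] M. Ajtai. Approximate counting with uniform constant-depth circuits. In *Advances in Computational Complexity Theory*, AMS, 1993.

[3] M. Ajtai, M. Ben-Or. A theorem on probabilistic constant depth computations. STOC, 1984.

[4] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

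[5] A. Chandra, L. Stockmeyer, U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.

[6] D. Gamarnik, E. Mossel, I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. Preprint, 2023.

[7] Y. Han, J. Jiao, T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. COLT, 2018.

[8] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[9] A. Moitra, E. Mossel, C. Sandon. Parallels between phase transitions and circuit complexity? COLT, 2020.

[10] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

[11] A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Math. Notes*, 1987.

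[12] R. Shaltiel, E. Viola. Hardness amplification proofs require majority. *SIAM J. Comput.*, 2010.

[13] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity, STOC, 1987; On representations by low-degree polynomials, FOCS, 1993.

[14] G. Valiant, P. Valiant. Estimating the unseen: a sublinear-sample canonical estimator of distributions. ECCC, 2010.

[15] G. Valiant, P. Valiant. A CLT and tight lower bounds for estimating entropy. ECCC, 2010.

[16] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[17] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. STOC, 2016.

[18] G. Valiant, P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. *J. ACM*, 2017.

[19] P. Valiant. Testing symmetric properties of distributions. STOC, 2008.

[20] H. Vollmer. *Introduction to Circuit Complexity*. Springer, 1999.

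[21] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

[22] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[23] Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.
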